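# A Short Convergence Proof for a Hierarchical Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Yao, Cho and Yang, in which one inequality both locates the weak cluster points and yields convergence in norm. We keep their hypotheses of bounded iterates, a linear error bound and slowly varying parameters, and we weaken the common fixed point assumption on which their proof relies. The limit solves the hierarchical problem for $W=\lim W_n$. They identify this problem with the one posed for all $W_n$ at once; an example shows that the two can differ and that the theorem must be read with $W$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $T:C\to C$ is a nonexpansive mapping whose fixed point set $F=\mathrm{Fix}(T)$ is nonempty. Given a second nonexpansive mapping $S:C\to C$, the hierarchical problem asks for a point $\tilde x\in F$ with

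$$\langle S\tilde x-\tilde x,\,x-\tilde x\rangle\le 0,\quad \forall x\in F. \tag{1.1}$$

Its solutions are the fixed points of $P_FS$, where $P_F$ is the metric projection onto $F$.

Moudafi and Maingé [1] approached (1.1) by an implicit scheme, and Moudafi [2] by a weakly convergent explicit one. Maingé and Moudafi [3] obtained strong convergence by bringing in a contraction $Q$:

$$x_{n+1}=\beta_nQx_n+(1-\beta_n)\big(\alpha_nSx_n+(1-\alpha_n)Tx_n\big). \tag{1.2}$$

For later work on this scheme, see Marino and Xu [4] and Shafiei, Kungurtsev and Marecek [5]. Yao, Cho and Yang [6] replaced $S$ by a sequence of $W$-mappings $W_n$ and moved $Q$ inside $T$. Their main result, [6, Theorem 3.3], is the strong convergence of the resulting iteration, which is (3.1) below.

The proof in [6] first estimates the increments of the sequence. It then locates the weak cluster points through the demiclosedness principle, the monotonicity of $I-T$ and $I-W_n$, and a dual (Minty) variational inequality. A separate estimate gives convergence in norm. The recent finite-dimensional analysis of (1.2) in [5, Lemmas 8, 9 and 11] has the same three parts.

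We show that the middle part needs no machinery of its own. Let $W=\lim W_n$ and $y_n=\beta_nQx_n+(1-\beta_n)x_n$. We carry out the final estimate of [6] at an arbitrary point $z\in C$, instead of at the solution, and obtain

$$\|x_{n+1}-P_FWz\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-P_FWz\|^2+O(\alpha_n^2). \tag{1.3}$$

When $z$ is a weak cluster point, this gives $z=P_FWz$. When $z$ is the expected limit, it gives strong convergence. This double use of (1.3) is our contribution. The scaled increment estimate and the use of the error bound follow [3, 4, 6], and the expansion that identifies a weak limit is Opial's [7].

Two points in the statement of [6, Theorem 3.3] need care.

First, its proof uses $W$, which is constructed there from [6, Lemma 2.1] on the assumption that the mappings generating $W_n$ have a common fixed point. The theorem does not repeat this assumption, but it fails if the assumption is simply omitted. We use the weaker condition (B) of Section 2.

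Second, [6] defines the solution set by imposing (1.1) for every $S=W_n$, and then, after its formula (3.24), identifies this set with the solution set for $S=W$. The sets can differ, and the theorem is false for the first. We prove it for the second. This also gives the printed conclusion in every case where, under (B), that conclusion is true (Remark 3.4 and Example 3.8).

## 2. Preliminaries

We use the following textbook facts [8]. Bounded sequences in $C$ have weak cluster points, all of which lie in $C$. The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, as is $I-P_K$, and $v=P_Kw$ is the only point of $K$ with $\langle w-v,q-v\rangle\le0$ for all $q\in K$. Taking $q=P_Kx$ and using the Cauchy–Schwarz inequality, we get

$$\langle w-P_Kw,\,x-P_Kw\rangle\le\|w-P_Kw\|\,\mathrm{Dist}(x,K),\quad\forall x\in H. \tag{2.1}$$

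Given nonexpansive mappings $T_i:C\to C$ and numbers $\xi_i\in[0,1]$, $i\ge1$, put

$$U_{n,n+1}=I,\qquad U_{n,j}=\xi_jT_jU_{n,j+1}+(1-\xi_j)I\quad(1\le j\le n),\qquad W_n=U_{n,1}. \tag{2.2}$$

All these mappings are nonexpansive. We write $\pi_n=\xi_1\cdots\xi_n$ and consider the condition

$$D:=\sup_{1\le j\le n<\infty}\|U_{n,j}c-c\|<\infty\quad\text{for some }c\in C. \tag{B}$$

It holds with $D=0$ if $c$ is a common fixed point of the $T_i$. It also holds whenever $C$ is bounded.

The first lemma is a variant of an estimate of Shimoji and Takahashi [9], and the second is a case of a lemma of Xu [10]. We prove both.

**Lemma 2.1.** *If (B) holds and $\pi_n\to0$, then $W_n$ converges pointwise to a nonexpansive mapping $W:C\to C$, and $\|W_nx-Wx\|=O(\pi_n)$ uniformly on bounded subsets of $C$.*

*Proof.* For $m>n\ge j$, (2.2) gives $\|U_{m,j}x-U_{n,j}x\|\le\xi_j\|U_{m,j+1}x-U_{n,j+1}x\|$. Hence

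$$\|W_mx-W_nx\|\le\pi_n\|U_{m,n+1}x-x\|\le\pi_n\big(2\|x-c\|+D\big).$$

So $\{W_nx\}$ is a Cauchy sequence, and the estimate follows as $m\to\infty$. □

**Lemma 2.2.** *Let $\mu>0$, $0<\beta_n\to0$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$. If $a_n\ge0$ and $a_{n+1}\le(1-\mu\beta_n)a_n+\beta_n\delta_n$ for all large $n$, then $a_n\to0$.*

*Proof.* Fix $\varepsilon>0$. For large $n$ we have $\mu\beta_n<1$ and $\delta_n\le\mu\varepsilon$, so $(a_{n+1}-\varepsilon)^+\le(1-\mu\beta_n)(a_n-\varepsilon)^+$. Since $\sum\beta_n=\infty$, it follows that $(a_n-\varepsilon)^+\to0$. □

## 3. Main Results

**Algorithm 3.1** (see [6]). Fix a contraction $Q:C\to C$ with coefficient $\gamma\in[0,1)$ and sequences $\{\alpha_n\},\{\beta_n\}$ in $(0,1)$. Starting from $x_1\in C$, compute

$$y_n=\beta_nQx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nW_nx_n+(1-\alpha_n)Ty_n. \tag{3.1}$$

Under the hypotheses below, Lemma 2.1 provides $W=\lim W_n$. We let $\Omega=\mathrm{Fix}(P_FW)$ be the solution set of (1.1) for $S=W$.

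**Theorem 3.2.** *Suppose that (B) holds, that the sequence $\{x_n\}$ in (3.1) is bounded, and that*

(i) *$\alpha_n\to0$ and $\beta_n=o(\alpha_n)$;*

(ii) *$\sum\beta_n=\infty$;*

(iii) *$|1/\alpha_n-1/\alpha_{n-1}|=o(\beta_n)$, $\ |\beta_n-\beta_{n-1}|=o(\alpha_n\beta_n)$ and $\pi_{n-1}=o(\alpha_n\beta_n)$;*

(iv) *for some $k>0$, $\|x-Tx\|\ge k\,\mathrm{Dist}(x,F)$ for all $x\in C$.*

*Then:*

(a) *$\|x_{n+1}-x_n\|=o(\alpha_n)$;*

(b) *for each fixed $z\in C$, with $v=P_FWz$,*

$$\|x_{n+1}-v\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-v\|^2+O(\alpha_n^2); \tag{3.2}$$

(c) *all weak cluster points of $\{x_n\}$ lie in $\Omega$.*

*Proof.* The sequences $\{Qx_n\}$, $\{y_n\}$, $\{Ty_n\}$ and, by Lemma 2.1, $\{W_nx_n\}$ are bounded.

(a) Write (3.1) as $x_{n+1}=G_nx_n$, where

$$G_n=\alpha_nW_n+(1-\alpha_n)T\big(\beta_nQ+(1-\beta_n)I\big).$$

This mapping is Lipschitz with constant $1-(1-\gamma)(1-\alpha_n)\beta_n$, which for large $n$ is at most $1-\mu\beta_n$, where $\mu=(1-\gamma)/2$. Changing $\alpha_n$, $\beta_n$ and $W_n$ to their predecessors one at a time gives

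$$\|G_nx_{n-1}-G_{n-1}x_{n-1}\|=O\big(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|+\pi_{n-1}\big)=o(\alpha_n\beta_n).$$

Here we used Lemma 2.1, (iii) and $|\alpha_n-\alpha_{n-1}|\le\alpha_n|1/\alpha_n-1/\alpha_{n-1}|$. Thus the bounded sequence $d_n=\|x_{n+1}-x_n\|$ satisfies $d_n\le(1-\mu\beta_n)d_{n-1}+o(\alpha_n\beta_n)$. Since $1/\alpha_n=1/\alpha_{n-1}+o(\beta_n)$, we get

$$\frac{d_n}{\alpha_n}\le(1-\mu\beta_n)\frac{d_{n-1}}{\alpha_{n-1}}+o(\beta_n),$$

and Lemma 2.2 gives (a).

(b) By (a) and (i), both $x_{n+1}$ and $y_n$ lie within $o(\alpha_n)$ of $x_n$. Also $x_{n+1}-Ty_n=\alpha_n(W_nx_n-Ty_n)$. Therefore

$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-Ty_n\|+\|y_n-x_{n+1}\|=O(\alpha_n). \tag{3.3}$$

Because $Tv=v$, we can rewrite (3.1) as

$$(x_{n+1}-v)-\alpha_n(W_nz-v)=\alpha_n(W_nx_n-W_nz)+(1-\alpha_n)(Ty_n-Tv).$$

Take squared norms. On the left, expand and discard $\alpha_n^2\|W_nz-v\|^2$. On the right, use the convexity of $\|\cdot\|^2$ and nonexpansiveness. The result is

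$$\|x_{n+1}-v\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-v\|^2+2\alpha_n\langle W_nz-v,\,x_{n+1}-v\rangle. \tag{3.4}$$

By Lemma 2.1 and (2.1), the inner product is at most $\|Wz-v\|\,\mathrm{Dist}(x_{n+1},F)+O(\pi_n)$. This bound is $O(\alpha_n)$ by (iv), (3.3) and (iii), which proves (3.2).

(c) Replacing $x_{n+1}$ and $y_n$ by $x_n$ in (3.2) costs $o(\alpha_n)$. After cancelling and dividing by $\alpha_n$, we are left with $\|x_n-v\|^2\le\|x_n-z\|^2+o(1)$, that is,

$$\|v-z\|^2\le2\langle x_n-z,\,v-z\rangle+o(1). \tag{3.5}$$

If $z$ is a weak cluster point of $\{x_n\}$, the right side tends to $0$ along a subsequence. Hence $z=v=P_FWz$. □

**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.2, suppose that $\alpha_n^2=o(\beta_n)$. Then $\{x_n\}$ converges strongly to the unique point $\tilde x$ satisfying*

$$\tilde x\in\Omega,\qquad\langle(I-Q)\tilde x,\,x-\tilde x\rangle\ge0,\quad\forall x\in\Omega. \tag{3.6}$$

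*Proof.* The set $\Omega$ is closed and convex, and it is nonempty by (c). Condition (3.6) says that $\tilde x$ is a fixed point of the contraction $P_\Omega Q$, so it has exactly one solution. Put

$$a_n=\|x_n-\tilde x\|^2,\qquad\delta_n=\langle Q\tilde x-\tilde x,\,x_n-\tilde x\rangle.$$

The upper limit of $\delta_n$ is attained along a weakly convergent subsequence of $\{x_n\}$. So (c) and (3.6) give $\limsup\delta_n\le0$.

Since $y_n=x_n+\beta_n(Qx_n-x_n)$ and $\langle Qx_n-x_n,x_n-\tilde x\rangle\le\delta_n-(1-\gamma)a_n$, we have

$$\|y_n-\tilde x\|^2\le a_n+2\beta_n\big(\delta_n-(1-\gamma)a_n\big)+O(\beta_n^2).$$

Insert this in (3.2) with $z=v=\tilde x$. As $\alpha_n^2$, $\alpha_n\beta_n$ and $\beta_n^2$ are all $o(\beta_n)$, we obtain

$$a_{n+1}\le\big(1-2(1-\gamma)\beta_n\big)a_n+\beta_n\big(2\delta_n+o(1)\big).$$

Lemma 2.2 gives $a_n\to0$. □

The proof of the main theorem is now complete. The rest of the section compares the result with the statements in [6].

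**Remark 3.4.** Conditions (i)–(iv), together with $\alpha_n^2=o(\beta_n)$, are exactly the numbered conditions of [6, Theorem 3.3]. We did not assume that a solution exists, or that $0<\xi_i\le b<1$ as in [6, Lemma 2.1].

Let $\Omega^*$ be the set of points that solve (1.1) for every $S=W_n$. Letting $n\to\infty$ shows that $\Omega^*\subset\Omega$. Read literally, the conclusion in [6] is that the limit satisfies (3.6) with $\Omega^*$ in place of $\Omega$. This requires $\tilde x\in\Omega^*$. Conversely, if $\tilde x\in\Omega^*$, it follows at once from Theorem 3.3. In particular, it follows when $\Omega^*=\Omega$, which is the identification made in [6].

**Remark 3.5.** The proof of [6, Theorem 3.2] obtains (a) and (c) without (iv), and our argument does so with a small addition. Condition (iv) was not used for (a), (3.3) or (3.4). Let $x_{n_j}\rightharpoonup z$. By (3.3), $\|x_n-Tz\|^2\le\|x_n-z\|^2+o(1)$, so expanding as in (3.5) gives $z\in F$. Along $\{n_j\}$, the inner product in (3.4) then tends to $\langle Wz-v,z-v\rangle\le0$. Hence (3.2) holds along $\{n_j\}$ with error $o(\alpha_n)$, which suffices for (c).

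The statement of [6, Theorem 3.2] also asserts that the cluster points satisfy (3.6), without assuming $\alpha_n^2=o(\beta_n)$. Example 3.9 shows that this can fail.

We next recover the result of [6] for a single mapping.

**Algorithm 3.6** (see [6]). For a nonexpansive $S:C\to C$, with the other data as in Algorithm 3.1, compute

$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)T\big(\beta_nQx_n+(1-\beta_n)x_n\big). \tag{3.7}$$

**Corollary 3.7.** *Assume (i), (ii), (iv), the first two conditions in (iii), and $\alpha_n^2=o(\beta_n)$. If the sequence (3.7) is bounded, it converges strongly to the solution of (1.1) determined by (3.6) with $\Omega=\mathrm{Fix}(P_FS)$.*

*Proof.* Take $T_1=S$ and $\xi_1=1$, and take $T_i=I$ and $\xi_i=0$ for $i\ge2$. Then $W_n=S$, condition (B) holds, and $\pi_n=0$ for $n\ge2$. Apply Theorem 3.3. □

In the following examples, $H=\mathbb R^2$, $Q\equiv(1,0)$ and $\xi_i=1/2$ for all $i$.

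**Example 3.8.** Let $C=\mathbb R^2$, $T(s,t)=(s,0)$, $x_1=(1,1)$, $\alpha_n=(n+1)^{-1/4}$ and $\beta_n=(n+1)^{-1/3}$. Then (i)–(iv) hold and $\alpha_n^2=o(\beta_n)$. A point $(s,0)$ solves (1.1) exactly when $S(s,0)$ has first coordinate $s$.

*The limit need not lie in $\Omega^*$.* Let $T_1$ be the projection onto $\{(s,t):t\ge s\}$, let $T_2(s,t)=(s,2)$, and let $T_i=I$ for $i\ge3$. All these mappings fix $(0,2)$. We have $W_1=(T_1+I)/2$ and

$$W_n(s,t)=\tfrac12T_1(s,1+t/2)+\tfrac12(s,t),\quad n\ge2.$$

Thus $\Omega^*=(-\infty,0]\times\{0\}$, whereas $\Omega=(-\infty,1]\times\{0\}$. By induction, $x_n=(1,t_n)$ with $0\le t_{n+1}\le2\alpha_n$. So $x_n\to(1,0)\notin\Omega^*$.

*Condition (B) cannot simply be omitted.* Let instead $T_i(s,t)=(s,t+h_i)$, with the $h_i$ chosen so that $\sum_{i\le n}2^{-i}h_i=1/\alpha_n$ for all $n$. Then $W_n(s,t)=(s,t+1/\alpha_n)$ and $\Omega^*=F$. Now $x_n=(1,t_n)$ with $t_{n+1}=\alpha_nt_n+1$, so $x_n\to(1,1)\notin F$.

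**Example 3.9.** *The condition $\alpha_n^2=o(\beta_n)$ cannot be omitted.* Let $C=[1,2]\times[0,1]$ and $Tx=P_C\big(x-x/\|x\|+(1,0)\big)$. This mapping is nonexpansive because, on $C$, $x/\|x\|$ is the projection of $x$ onto the unit ball. With $r=\sqrt{s^2+t^2}$,

$$T(s,t)=\big(\min\{2,\,s+1-s/r\},\ t-t/r\big),\qquad 1-\frac sr=\frac{t^2}{r(r+s)}\ge\frac{t^2}{10}.$$

Hence $F=[1,2]\times\{0\}$, and (iv) holds with $k=1/\sqrt5$. Let $T_1(s,t)=(s,1)$ and $T_i=I$ for $i\ge2$. Then $W_n(s,t)=(s,(1+t)/2)$, so $\Omega^*=\Omega=F$ and the solution of (3.6) is $(1,0)$. Take $\alpha_n=(n+1)^{-1/5}$ and $\beta_n=(n+1)^{-1/2}$, which satisfy (i)–(iii).

Suppose that $x_n=(s_n,t_n)\to(1,0)$. Since $t_n\ge\alpha_{n-1}/2$, the second coordinate of $y_n$ is at least $\alpha_n/4$ for large $n$, while its first coordinate is at least $s_n-\beta_n$. Therefore, for large $n$,

$$s_{n+1}-s_n\ge(1-\alpha_n)\big(\alpha_n^2/160-\beta_n\big).$$

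The right side sums to $+\infty$, a contradiction. As $C$ is compact, some cluster point of $\{x_n\}$ does not satisfy (3.6).
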